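# Approximation Algorithm for Exactly Balanced Correlation Clustering on Small-Set Expanders: A Sharp Threshold at One Third of the Cluster Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Balanced $k$-Correlation Clustering Problem (B$k$-CorCP) asks for a partition of a weighted signed graph on $n=ks$ vertices into $k$ clusters of exactly $s$ vertices, with minimum weight of disagreements. It contains minimum $k$-section, so it has no finite approximation ratio unless P = NP. We show that the obstruction comes from poorly connected sets of at most $s/3$ vertices. If all sets of at most $s/3$ vertices have expansion at least $\varphi$, in a signed sense that extends conductance, then a deterministic polynomial time algorithm achieves exact balance and ratio $O(\min\{1/\varphi^2,\sqrt{\log s}/\varphi\})$, for every $k$. Unless P = NP, the fraction $1/3$ cannot be lowered. For unweighted signed graphs of minimum positive degree at least $(1/3+\gamma)s$, we obtain ratio $O(1/\gamma)$ and a matching hardness bound. For unweighted minimum $k$-section, we obtain a constant ratio when the minimum degree is at least $s/3$, whereas every finite ratio is NP-hard at minimum degree $s/3-n^{\varepsilon}$.

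**Key words:** balanced clustering; correlation clustering; minimum $k$-section; small-set expansion; approximation algorithm

## 1 Introduction

Many clustering tasks, such as dividing a workload among identical machines, require clusters of the same size.

In the Correlation Clustering Problem (CorCP) of Bansal et al. [1], pairs of vertices carry positive or negative labels. A positive edge between two clusters is a disagreement, and so is a negative edge inside a cluster. We consider only the minimization of disagreements. On complete graphs, Charikar et al. [2] gave a 4-approximation by rounding a Linear Program (LP), and stronger relaxations have since brought the ratio below 1.4 [3, 4]. On general graphs, the ratio $O(\log n)$ is achievable [2, 5].

Several variants constrain the clusters. Puleo and Milenkovic [6] bounded their sizes from above. Giotis and Guruswami [7] fixed their number $k$. They gave an approximation scheme on complete graphs for constant $k$, and observed that general graphs admit no finite ratio for $k\ge3$ unless P = NP. Derakhshan et al. [8] obtained a constant ratio on complete graphs with at most $k$ clusters, for arbitrary $k$.

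Ji et al. [9] introduced the balanced problem, in which all clusters have equal size. They treated two clusters on complete graphs where every vertex has at least $M\ge 3$ times as many positive as negative edges. Their guarantee is ratio 24, with cluster sizes within a factor 3 of each other. They asked about smaller $M$ and about general graphs.

On general graphs the problem contains minimum $k$-section, which is the case without negative edges. For $k=2$, minimum $k$-section has an $O(\log n)$-approximation [10], and an approximation scheme when the minimum degree is $\Omega(n)$ [11]. When $k$ is part of the input, Andreev and Räcke [12] ruled out every finite ratio, and even trees are hard to approximate [13]. Most algorithms therefore relax the sizes [12–15]. Exact sizes have been achieved on special classes, such as bounded-degree trees of linear diameter [16].

We ask how much positive connectivity suffices for exact balance when $k$ is arbitrary. The answer is expansion up to one third of the cluster size $s=n/k$. This condition does not force the optimum to be large. For example, a disjoint union of expanders with more than $s/3$ vertices each satisfies it and may have optimum zero. Our contributions are as follows, with the terms defined in Section 2.

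(1) For every weighted signed graph, we compute in polynomial time an exactly balanced clustering whose cost, for all $\varphi\in(0,1]$, is
$$O\big(\min\{\varphi^{-2},\varphi^{-1}\sqrt{\log s}\}\cdot OPT+\Lambda_{1/3}(\varphi)\big).$$
Here $\Lambda_{1/3}(\varphi)$ is the largest total volume of disjoint sets that have at most $s/3$ vertices each and expansion below $\varphi$. The additive term vanishes if there is no such set (Theorem 2).

(2) The threshold is sharp. If constant expansion is assumed only up to size $\theta s$ for a fixed $\theta<1/3$, then every finite ratio is NP-hard. In that case our algorithm achieves a constant ratio in time $2^{O(k)}\mathrm{poly}(n)$, and the exponent is optimal under the Exponential Time Hypothesis (ETH) (Theorems 2, 5, and 6).

(3) On unweighted signed graphs of minimum positive degree at least $(1/3+\gamma)s$, the best polynomial time ratio is $\Theta(1/\gamma)$ as $\gamma\to0$, unless P = NP. We also obtain a constant ratio on all complete signed graphs, with no condition on $M$ (Theorems 3 and 6).

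(4) Unweighted minimum $k$-section has a constant-factor approximation when the minimum degree is at least $n/(3k)$. For every fixed $\varepsilon>0$, it has no finite ratio at minimum degree $n/(3k)-n^\varepsilon$, unless P = NP (Theorems 4 and 5).

Several ingredients come from earlier work. The relaxation uses spreading constraints [14, 15]. Expansion was used to control semidefinite solutions by Arora et al. [17]. Makarychev et al. [18] removed balls around heavy vertices and obtained bicriteria algorithms for planted expanders. Oveis Gharan and Trevisan [19] partitioned graphs into expanders, with losses polynomial in the number of parts. Our merging rule resembles that of Felzenszwalb and Huttenlocher [20]. The new step is Theorem 1. It finds blocks such that every optimal cluster is a union of at most two of them, up to an error controlled by $OPT$ and $\Lambda_{1/3}(\varphi)$ with no dependence on $k$. Exact balance then becomes a matching problem.

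Section 2 gives the definitions and the relaxation. Sections 3 and 4 contain the algorithm and its analysis. Section 5 treats minimum $k$-section, Section 6 proves the hardness results, and Section 7 concludes.

## 2 Definition and Formulation of B$k$-CorCP

A *signed graph* $G$ has a vertex set $V$ and nonnegative rational weights $w^+_{uv},w^-_{uv}$ on each unordered pair. It is *unweighted* if every pair has weights $(1,0)$, $(0,1)$, or $(0,0)$. It is *complete* if $w^+_{uv}+w^-_{uv}=1$ for every pair.

We write $w^+(A,B)$ for the positive weight between disjoint sets, and $w^+(\partial S)=w^+(S,V\setminus S)$. For a partition $\mathcal Q$, $\mathrm{cut}(\mathcal Q)$ is the positive weight between different members. Functions on vertices extend to sets by summation. Logarithms have base 2.

**Definition 1 (B$k$-CorCP)** Let $|V|=n=ks$ with $k,s\ge2$. A *balanced clustering* is a partition of $V$ into $k$ clusters of size $s$. Its cost is the positive weight between clusters plus the negative weight inside clusters. The minimum cost is $OPT$.

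**Definition 2 (Volume and boundary)** Let $d^+(v)=\sum_u w^+_{uv}$. Among the $n-1$ weights $w^-_{uv}$ at $v$, let $h(v)$ be the sum of the $s-1$ largest and $\ell(v)$ the sum of the $s-1$ smallest. The *volume* of $v$ and the *boundary* of $S$ are
$$d(v)=d^+(v)+h(v),\qquad b(S)=w^+(\partial S)+\ell(S).$$

In any balanced clustering, the disagreements at $v$ weigh at most $d(v)$, and the negative ones weigh at least $\ell(v)$. Without negative edges, $b(S)/d(S)$ is the usual conductance.

**Definition 3 (Expansion)** A set $S$ is *$(\theta,\varphi)$-bad* if $|S|\le\theta s$ and $b(S)<\varphi d(S)$. Let $\Lambda_\theta(\varphi)$ be the maximum total volume of a family of disjoint bad sets. The graph is a *$(\theta,\varphi)$-expander* if it has no bad set, that is, if $\Lambda_\theta(\varphi)=0$.

**Definition 4 ($\gamma$-dominant graph)** For $0\le\gamma\le2/3$, the graph is *$\gamma$-dominant* if all weights are at most 1 and
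$$d^+(v)+\ell(v)\ge(1/3+\gamma)(s-1),\quad\forall v\in V.$$

Unweighted graphs of minimum positive degree at least $(1/3+\gamma)s$ are $\gamma$-dominant. Complete signed graphs are $2/3$-dominant, because there $\ell(v)\ge s-1-d^+(v)$. Put
$$\rho(\varphi)=\begin{cases}\varphi^{-1},&\text{if $G$ is $0$-dominant},\\ \min\{\varphi^{-2},\varphi^{-1}\sqrt{\log s}\},&\text{otherwise}.\end{cases}$$

For $U\subseteq V$ and an integer $m\ge1$, we use the following semidefinite program $\mathrm{SDP}(U,m)$. Its variables satisfy $x_{uv}=x_{vu}$ and $x_{vv}=0$.
$$\begin{aligned}\min\quad&\sum_{\{u,v\}\subseteq U}w^+_{uv}x_{uv},\\
\text{s.t.}\quad&x_{uv}+x_{vz}\ge x_{uz},\quad 0\le x_{uv}\le1,\quad\forall u,v,z\in U;\\
&\sum_{u\in U}(1-x_{uv})\le m,\quad\forall v\in U;\\
&x\text{ is of negative type}.\end{aligned}\tag{1}$$

Negative type means that the $x_{uv}$ are squared Euclidean distances. Every partition of $U$ into sets of size at most $m$ gives a feasible $0$–$1$ solution. We write $\mathrm{Ball}(v,\sigma)=\{u\in U:x_{uv}\le\sigma\}$.

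## 3 Algorithm

Fix a rational $\theta\in(0,1/3]$. Constants hidden in $O(\cdot)$ depend only on $\theta$. Put
$$r=\theta/16,\qquad q=4/\theta,\qquad t=\lfloor\theta s\rfloor+1.$$
Given a solution of Formula (1), a vertex $v$ is *heavy* if $|\mathrm{Ball}(v,r)|>\theta s/2$.

Algorithm 1 has four phases. Phase 1 cuts out pieces of at most $2s$ vertices. Phase 2 splits every piece into a bounded number of leaves. Phase 3 merges leaves that are strongly attached to each other. Phase 4 assembles the resulting blocks into clusters.

For Phase 4, a *group* is a nonempty set of fewer than $1/\theta$ blocks. If its union is $U$, its *core* $T(U)$ consists of the $\min\{|U|,s\}$ vertices of $U$ of largest volume. Let $c(T)$ be $w^+(\partial T)$ plus the negative weight inside $T$.

The values tried for $\varphi$ are $1,1/2,\dots,2^{-J}$. Here $J\ge0$ is the least integer such that $2^J\ge d(V)$ after the weights are scaled to integers.

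---

**Algorithm 1 Block-based algorithm**

**Input:** A signed graph and $k$. **Output:** A balanced clustering.

1. *(Phase 1)* Solve $\mathrm{SDP}(V,s)$. Choose a maximal set of heavy vertices $c_1,c_2,\dots$ at pairwise distances greater than $2r$.
2. Choose $\sigma\in[2r,3r]$ minimizing $\sum_i w^+(\partial\,\mathrm{Ball}(c_i,\sigma))$. The *pieces* are the nonempty sets $\mathrm{Ball}(c_i,\sigma)\setminus\bigcup_{j<i}\mathrm{Ball}(c_j,\sigma)$. Let $R$ be the set of remaining vertices.
3. *(Phase 2)* Apply the following recursion to every piece. If the current set $U$ has $|U|\ge2t$, solve $\mathrm{SDP}(U,|U|-t)$. If this solution has a heavy vertex $v$, choose $S=\mathrm{Ball}(v,\sigma)$ with $\sigma\in[2r,3r]$ minimizing $w^+(S,U\setminus S)$, and recurse on $S$ and $U\setminus S$. A set that is not split is a *leaf*.
4. **for** $\varphi=1,1/2,\dots,2^{-J}$ **do** Steps 5–7.
5. *(Phase 3)* In each piece, start with the leaves as *blocks*. Scan the pairs of leaves $A,A'$ in non-increasing order of $w^+(A,A')$. If they lie in different blocks $B,B'$, merge these blocks whenever
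$$\varphi\min\{d(B),d(B')\}\le q^2w^+(A,A').$$
6. *(Phase 4)* Choose at most $k$ disjoint groups whose cores $T_i$ minimize
$$\sum_i c(T_i)+d\Big(V\setminus\bigcup_iT_i\Big).\tag{2}$$
7. Put the cores in different clusters, and fill all $k$ clusters arbitrarily to size $s$.
8. **return** the cheapest clustering found.

---

## 4 Analysis

Fix one of the tried values $\varphi$, and write $\rho=\rho(\varphi)$ and $\Lambda=\Lambda_\theta(\varphi)$. Note that $\rho\ge1/\varphi$. Let $\mathcal O$ be an optimal balanced clustering.

Let $W$ be the union of a family of disjoint bad sets attaining $\Lambda$. Bad sets have positive volume, so none is disjoint from $W$. Thus
$$\begin{gathered}d(W)=\Lambda,\qquad w^+(\partial W)\le\varphi\Lambda,\\ b(S)\ge\varphi d(S)\quad\text{for all }S\subseteq V\setminus W\text{ with }|S|\le\theta s.\end{gathered}\tag{3}$$

We write the analysis for exact solutions of Formula (1), and account for numerical precision in the proof of Theorem 1.

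### 4.1 Sets without heavy vertices

We use the following consequence of the structure theorem of Arora, Rao, and Vazirani [21], stated in Ref. [22, Theorem 3.1 and Lemma 3.5]. For a metric $x$ of negative type on at most $s$ points and any $\tau>0$, there is a map $F$ into Euclidean space such that
$$\|F(u)-F(v)\|=O(\sqrt{\log s})\,x_{uv}/\tau\ \text{ always},\qquad\|F(u)-F(v)\|\ge1\ \text{ if }x_{uv}\ge\tau.\tag{4}$$
Points at distance zero are identified.

**Lemma 1** Let $X\subseteq V\setminus W$ with $|X|\le s$. Let $x$ be a metric of negative type on $X$ whose balls of radius $r$ have at most $\theta s/2$ points. With $L=\sum_{\{u,v\}\subseteq X}w^+_{uv}x_{uv}$, we have
$$d(X)=O(\rho L+b(X)/\varphi).$$

**Proof** Put $e(v)=\ell(v)+w^+(\{v\},V\setminus X)$, so that $e(X)=b(X)$.

Suppose first that $G$ is $0$-dominant, and let $D(v)=d^+(v)+\ell(v)\ge(s-1)/3$. Then $d(v)\le d^+(v)+s-1\le4D(v)$. The positive weight from $v$ into its ball is at most $s/6-1\le D(v)/2$. Hence
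$$D(v)/2\le e(v)+\frac1r\sum_{u\in X}w^+_{uv}x_{uv}.$$
Summing over $X$ gives $d(X)\le8b(X)+16L/r$, as required.

In general, take any map $F$ into Euclidean space with $\|F(u)-F(v)\|\ge1$ whenever $x_{uv}>r$. Let $\xi$ be a standard Gaussian vector and put $y_v=(8/\theta)\langle\xi,F(v)\rangle$. If $x_{uv}>r$, then
$$\Pr[|y_u-y_v|<2]\le\frac{\theta/2}{\sqrt{2\pi}}\le\frac\theta4.$$
Call $v$ *isolated* if at most $\theta s$ vertices $u\in X$ satisfy $|y_u-y_v|<2$. The ball of $v$ contributes at most $\theta s/2$ such vertices, and the rest of $X$ contributes at most $\theta s/4$ in expectation. By Markov's inequality, $v$ is isolated with probability at least $1/2$.

For $z\in\mathbb R$, define $f_z(v)=\max\{0,1-|y_v-z|\}$ on $X$. Let $\Omega$ be the set of $z$ for which the support of $f_z$ has at most $\theta s$ vertices. Put
$$H=\int_\Omega\sum_{v\in X}d(v)f_z(v)^2\,dz,\qquad I=\int_\Omega\sum_{\{u,v\}\subseteq X}w^+_{uv}\,|f_z(u)^2-f_z(v)^2|\,dz.$$
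If $v$ is isolated and $f_z(v)>0$, then $z\in\Omega$. Since $\int_{\mathbb R}f_z(v)^2dz=2/3$, we obtain $\mathbb E H\ge d(X)/3$.

For $z\in\Omega$, apply Formula (3) to the level sets $\{v:f_z(v)^2>a\}$. Integrating over $a>0$ and then over $z$ gives
$$\varphi H\le I+b(X).\tag{5}$$
We now make two choices of $F$.

(i) Choose $F$ with $\|F(u)-F(v)\|^2=x_{uv}/r$. Then $Y=\sum w^+_{uv}(y_u-y_v)^2$ has expectation $O(L)$. The derivative of the tent function has squared $L_2$ norm 2, so
$$\int_{\mathbb R}(f_z(u)-f_z(v))^2dz\le2(y_u-y_v)^2.$$
Also $\sum w^+_{uv}(f_z(u)+f_z(v))^2\le2\sum d(v)f_z(v)^2$. The Cauchy–Schwarz inequality gives
$$I\le2\sqrt{YH}\le\varphi H/2+2Y/\varphi.$$
By Formula (5), $H\le4Y/\varphi^2+2b(X)/\varphi$. Taking expectations yields $d(X)=O(L/\varphi^2+b(X)/\varphi)$.

(ii) Choose $F$ as in Formula (4) with $\tau=r$. The squared tent function has total variation 2, so $I\le2\sum w^+_{uv}|y_u-y_v|$. Thus $\mathbb E I=O(L\sqrt{\log s})$, and Formula (5) yields $d(X)=O(L\sqrt{\log s}/\varphi+b(X)/\varphi)$. ■

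### 4.2 Pieces and leaves

**Lemma 2** There are at most $2k/\theta$ pieces, each of size at most $2s$. No vertex of $R$ is heavy in the solution of $\mathrm{SDP}(V,s)$. The partition into the pieces and $R$ cuts positive weight $O(OPT)$.

**Proof** By the spreading constraint, a ball of radius at most $1/2$ has at most $2s$ vertices. This bounds the size of a piece. The balls $\mathrm{Ball}(c_i,r)$ are disjoint and have more than $\theta s/2$ vertices each, which bounds the number of pieces. By maximality, every heavy vertex is within $2r$ of a center, and so lies in a piece.

If $c_i$ is within $3r$ of a vertex $u$, then $\mathrm{Ball}(c_i,r)\subseteq\mathrm{Ball}(u,4r)$. Hence at most $q$ centers are within $3r$ of $u$. For uniformly random $\sigma\in[2r,3r]$, an edge $uv$ can therefore leave at most $2q$ of the balls, each with probability at most $x_{uv}/r$.

The value of $\mathrm{SDP}(V,s)$ is at most $OPT$, so the sum minimized in Step 2 is at most $2q\,OPT/r$. Every edge cut by the partition leaves one of the balls. ■

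**Lemma 3** Every piece has at most $q$ leaves. A split of $U$ cuts positive weight at most $1/r$ times the value of $\mathrm{SDP}(U,|U|-t)$.

**Proof** The side $S$ has more than $\theta s/2$ vertices because $v$ is heavy. The spreading constraint says that $\sum_{u\in U}x_{uv}\ge t$. Since $|U|\le2s$, the number of vertices farther than $3r$ from $v$ is at least $t-6rs>\theta s/2$. Thus both sides have more than $\theta s/2$ vertices, which proves the first claim. The second follows by averaging over $\sigma$. ■

A difficulty is that Phase 2 may split an optimal cluster along a cut that is much heavier than $OPT$. We therefore analyze a truncated version of the recursion.

Call a set in the recursion *mixed* if two optimal clusters each contain at least $t$ of its vertices. Let $\mathcal Q_P$ be the partition of a piece $P$ obtained by stopping the recursion at every set that is not mixed. Its members are unions of leaves, and its mixed members are leaves. Let $\tau_P$ be the positive weight between its members. Let $\mathcal Q$ consist of $R$ and the members of all the $\mathcal Q_P$.

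The *cells* are the nonempty sets $(Q\cap C)\setminus W$ with $Q\in\mathcal Q$ and $C\in\mathcal O$. For $v\notin W$, let $\beta(v)$ be $\ell(v)$ plus the positive weight from $v$ to vertices outside its cell.

**Lemma 4** The following statements hold.

(i) $\sum_P\tau_P=O(OPT)$ and $\beta(V\setminus W)=O(OPT+\varphi\Lambda)$.

(ii) There is a set $Z_0\supseteq R\cup W$ with $d(Z_0)=O(\rho\,OPT+\Lambda)$ such that, for each $Q\in\mathcal Q$, the set $Q\setminus Z_0$ lies in one optimal cluster.

**Proof** (i) Let $o(U)$ be the positive weight inside $U$ that is cut by $\mathcal O$. If $U$ is mixed, every optimal cluster has at most $|U|-t$ vertices in $U$. Hence $\mathrm{SDP}(U,|U|-t)$ has value at most $o(U)$.

By Lemma 3, $\tau_P\le q\,o(P)/r$. Together with Lemma 2, this shows that both $\sum_P\tau_P$ and $\mathrm{cut}(\mathcal Q)$ are $O(OPT)$.

An edge leaving a cell is cut by $\mathcal O$, is cut by $\mathcal Q$, or ends in $W$. Also, $\ell(V)$ is at most twice the negative weight inside optimal clusters. Therefore
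$$\beta(V\setminus W)\le2\,OPT+2\,\mathrm{cut}(\mathcal Q)+\varphi\Lambda.$$

(ii) Let $Z_0$ be the union of $W$, $R$, all mixed leaves, and all cells with at most $\theta s$ vertices. A member of $\mathcal Q_P$ that is not mixed has at most one larger cell. This proves the containment claim.

Every cell $X$ has $b(X)=\beta(X)$. By Formula (3), the cells with at most $\theta s$ vertices have total volume at most $\beta(V\setminus W)/\varphi$.

A mixed leaf has at least $2t$ vertices, so its SDP solution has no heavy vertex. Apply Lemma 1 to each of its cells, using that solution. Apply it also to the cells in $R$, using the solution of $\mathrm{SDP}(V,s)$. The mixed leaves are disjoint, so the quantities $L$ sum to at most $2\,OPT$. The total volume of these cells is $O(\rho\,OPT+\beta(V\setminus W)/\varphi)$. Part (i) completes the proof. ■

### 4.3 Blocks

**Lemma 5** At the end of Phase 3, every block $B$ in a piece $P$ satisfies
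$$w^+(B,P\setminus B)\le\varphi d(B)/4.\tag{6}$$
Moreover, there is a set $Z_1\supseteq Z_0$ with $d(Z_1)=O(\rho\,OPT+\Lambda)$ such that, for each block $B$, the set $B\setminus Z_1$ lies in one optimal cluster.

**Proof** Consider leaves $A\subseteq B$ and $A'\subseteq P\setminus B$. When this pair was scanned, no merge took place, and the block containing $A$ was a subset of $B$. Thus $q^2w^+(A,A')<\varphi d(B)$. There are at most $q^2/4$ such pairs, so Formula (6) follows.

For the second claim, start with $Z_1=Z_0$. In a piece $P$, the pairs with $w^+(A,A')>\tau_P$ are scanned first. Each such pair lies within one member of $\mathcal Q_P$. After these pairs, every block lies within one member of $\mathcal Q_P$, so the required property holds by Lemma 4.

At each later merge, add the block of smaller volume to $Z_1$. This preserves the property and adds volume at most $q^2\tau_P/\varphi$. There are at most $q$ merges in $P$, so the total added volume is $O(OPT/\varphi)$. ■

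**Theorem 1** For every tried value $\varphi$, Phases 1–3 compute in polynomial time $O(k)$ disjoint blocks, each of size at most $2s$, with the following property. There are a set $Z$ and disjoint, possibly empty, families of blocks $\mathcal G_C$ for $C\in\mathcal O$, with unions $U_C$, such that

(i) $d(Z)=O(\rho\,OPT+\Lambda)$;

(ii) $U_C\setminus Z=C\setminus Z$, and $Z$ contains $R$ and all blocks that belong to no family;

(iii) $|B\cap C|>\theta s$ for every $B\in\mathcal G_C$. In particular, $|\mathcal G_C|<1/\theta$.

**Proof** The number and sizes of the blocks follow from Lemmas 2 and 3.

Consider a block $B\not\subseteq Z_1$, and let $C$ be the optimal cluster containing $B\setminus Z_1$. If $|B\cap C|>\theta s$, put $B$ in $\mathcal G_C$. Otherwise, *discard* $B$. Let $Z$ be the union of $Z_1$ and the discarded blocks. Properties (ii) and (iii) are immediate.

For a discarded block $B$ in a piece $P$, put $X=(B\cap C)\setminus W$. An edge leaving $X$ either ends in $P\setminus B$ or leaves the cell of its endpoint in $X$. By Formulas (3) and (6),
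$$\varphi d(X)\le b(X)\le\varphi d(B)/4+\beta(X).$$
Since $B\setminus Z_1\subseteq X$, we also have $d(B)\le d(X)+d(B\cap Z_1)$. Hence
$$d(B)\le\tfrac43\big(\beta(X)/\varphi+d(B\cap Z_1)\big).$$
Summing over the discarded blocks and using Lemmas 4 and 5 proves (i).

It remains to address precision. For $m=1$, the only feasible point of Formula (1) has all distances equal to 1. For $m\ge2$, the point with all distances $1-1/(2n)$ is interior, with inverse polynomial margin. The ellipsoid method therefore finds a feasible rational solution within additive error $\eta$, in time polynomial in the input length and $\log(1/\eta)$.

At most $O(n)$ programs are solved, so the bound on $d(Z)$ increases by $O(n4^J\eta)$. With the weights scaled to integers, choose $\eta$ so that this increase is below 1. As $d(Z)$, $OPT$, and $\Lambda$ are integers, (i) still holds. ■

### 4.4 Exact balance

**Lemma 6** The clustering produced in Step 7 costs at most $2\,OPT+6d(Z)$.

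**Proof** Its cost is at most the value of Formula (2). Indeed, disagreements with both endpoints in cores are counted by $\sum_i c(T_i)$. Every other disagreement is counted in the volume of an endpoint outside the cores.

To bound the minimum of Formula (2), use the nonempty families $\mathcal G_C$ as groups. Put $T_C=T(U_C)$, with $T_C=\varnothing$ for an empty family. Since $|U_C\cap C|\le s$, the choice of the core gives
$$d(U_C\setminus T_C)\le d(U_C\setminus C)\le d(U_C\cap Z).$$
Thus $Z'=Z\cup\bigcup_C(U_C\setminus T_C)$ has volume at most $2d(Z)$. It satisfies $T_C\setminus Z'=C\setminus Z'$ for every $C$, so all vertices outside the cores lie in $Z'$.

As $|T_C|\le s$, we have $c(T_C)\le c(C)+d(T_C\triangle C)$. Moreover, $\sum_Cc(C)\le2\,OPT$ and $\sum_Cd(T_C\triangle C)\le2d(Z')$. Hence Formula (2) is at most $2\,OPT+3d(Z')$. ■

**Theorem 2** For every signed graph and every $\varphi\in(0,1]$, Algorithm 1 returns a balanced clustering of cost
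$$O\big(\rho(\varphi)\,OPT+\Lambda_\theta(\varphi)\big).$$
In particular, it is an $O(\rho(\varphi))$-approximation on $(\theta,\varphi)$-expanders. It runs in polynomial time for $\theta=1/3$, and in time $2^{O(k)}$ times a polynomial for every fixed $\theta<1/3$.

**Proof** For the tried values of $\varphi$, combine Theorem 1 and Lemma 6. For other values $\varphi\ge2^{-J}$, round down to a power of two. This does not increase $\Lambda_\theta$, and it increases $\rho$ by a factor of at most 4.

For $\varphi\le2^{-J}$, the bad sets are exactly the sets of size at most $\theta s$ with $b(S)=0<d(S)$. Hence the bound for $2^{-J}$ implies the bound for $\varphi$.

Step 6 maximizes $\sum_i(d(T_i)-c(T_i))$. For $\theta=1/3$, a group has one or two blocks. Represent a two-block group by an edge between its blocks, and a one-block group by an edge to a private new node. Step 6 is then a maximum weight matching problem with at most $k$ edges, which is solvable in polynomial time. For smaller $\theta$, use dynamic programming over subsets of the $O(k)$ blocks. ■

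**Theorem 3** For $0<\gamma\le2/3$, Algorithm 1 with $\theta=1/3$ is a polynomial time $O(1/\gamma)$-approximation on $\gamma$-dominant graphs. In particular, its ratio on complete signed graphs is an absolute constant.

**Proof** Let $D(v)=d^+(v)+\ell(v)$, and recall that $d(v)\le4D(v)$. If $|S|\le s/3$, each $v\in S$ contributes to $b(S)$ at least
$$D(v)-(s-1)/3\ge\frac{\gamma}{1/3+\gamma}D(v)\ge\gamma d(v)/4.$$
Thus $G$ is a $(1/3,\gamma/4)$-expander, and $\rho(\gamma/4)=4/\gamma$. Apply Theorem 2. ■

For dominant graphs, Lemma 1 does not use negative type. Theorem 3 therefore holds with the LP obtained by deleting the last constraint of Formula (1).

## 5 Minimum $k$-Section at the Threshold

Without negative edges, the factor $1/\gamma$ can be removed. In this section $G$ is an unweighted graph with only positive edges and minimum degree at least $s/3$. We write $w$ for $w^+$.

A vertex in a set of size at most $s/4$ has at least a quarter of its edges leaving that set. We may therefore apply Theorem 1 with $\theta=\varphi=1/4$ and $\Lambda=0$. It gives $d(Z)=O(OPT)$ and families of at most three blocks. We show that the families with three blocks can still be handled by matching.

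An *item* is a union $U$ of at most four blocks, together with a *level* $j\in\{0,1,2,3\}$. Its *price* is
$$w(\partial U)+s\max\{0,|U|-js/3\}.$$
A *plan* is a partition of the blocks into items that can be placed in $k$ bins, with level sum at most 3 in each bin. If $n_j$ items have level $j$, such a placement exists exactly when
$$n_2+n_3\le k,\qquad n_1+2n_2+3n_3\le3k.\tag{7}$$

**Lemma 7** A plan of total price $\Pi$ yields a $k$-section of cost at most $d(R)+24\Pi$.

**Proof** From each item, keep $\min\{|U|,\lfloor js/3\rfloor\}$ vertices together in its bin. Then fill the bins arbitrarily to size $s$.

At most $3\max\{0,|U|-js/3\}$ vertices are removed from an item, and each has at most $8s$ neighbors inside that item. Every other cut edge leaves an item or meets $R$. ■

Put $a(B)=|B|-s/3$. Order all pairs of blocks by non-increasing $w(B,B')$, breaking ties arbitrarily. A pair $\{B,B'\}$ is a *bond* if it precedes every other pair containing $B$ or $B'$, and
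$$s|a(B)|+s|a(B')|\le56\,w(B,B').\tag{8}$$
Bonds are disjoint. A *unit* is a bond or a block that belongs to no bond. A plan is *simple* if each item is either contained in one unit, or is the union of two units and has level 3.

**Lemma 8** There is a simple plan of total price $O(OPT)$.

**Proof** Put $p_C=w(\partial U_C)+s\,\big||U_C|-s\big|$. Every vertex has volume at least $s/3$, so $p_C\le w(\partial C)+4d(U_C\triangle C)$. Hence
$$\sum_Cp_C\le2\,OPT+8d(Z)=O(OPT).$$
Make each block that belongs to no family an item of level 0. These items have total price at most $4d(Z)$.

Call a bond *broken* if its blocks are not in a common family. The sum of $w(B,B')$ over broken bonds is at most $\sum_Cp_C+d(Z)=O(OPT)$.

Suppose that $\mathcal G_C=\{B_1,B_2,B_3\}$, and let $m_C=\max_{i\ne j}w(B_i,B_j)$. If $a(B_i)<0$, every vertex of $B_i$ has at least $|a(B_i)|$ neighbors outside $B_i$. Since $|B_i|>s/4$, this gives $s|a(B_i)|\le4w(\partial B_i)$. Moreover,
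$$\sum_iw(\partial B_i)\le w(\partial U_C)+6m_C,\qquad\sum_ia(B_i)=|U_C|-s.$$
Using $|a|=a+2\max\{0,-a\}$, we obtain
$$s\sum_i|a(B_i)|\le8p_C+48m_C.\tag{9}$$
If $m_C>p_C$, the first of the three internal pairs is a bond. Indeed, Formula (8) follows from Formula (9), and every pair joining some $B_i$ to a block outside the family has weight at most $p_C$.

We now treat each nonempty family in one of three ways.

(1) The family is a union of at most two units. Make $U_C$ an item of level 3. Its price is at most $p_C$.

(2) The family has three blocks and contains no bond. Then $m_C\le p_C$. Make each block an item of level 1. By Formula (9), their total price is at most $7p_C+56p_C$.

(3) Neither case applies. Then the family contains a block $B$ of a broken bond, since otherwise it would consist of whole units and fall under (1) or (2). The remainder $U'=U_C\setminus B$ is empty, a single block, or a bond. Give $B$ level 1, and give $U'$ level 2 if it is nonempty.

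In case (3), let $\mu$ be the weight of the bond of $B$. By the definition of a bond, $w(B,U')\le2\mu$ and $s|a(B)|\le56\mu$. Since
$$|U'|-2s/3=(|U_C|-s)-a(B),$$
the total price is at most $p_C+116\mu$. Each broken bond is charged at most twice.

The levels in each family sum to at most 3, so these items form a simple plan. Its total price is $O(OPT)$. ■

**Theorem 4** Minimum $k$-section has a deterministic polynomial time constant-factor approximation on unweighted graphs of minimum degree at least $n/(3k)$. The constant is absolute, and $k$ is part of the input.

**Proof** By Lemmas 7 and 8 and $R\subseteq Z$, it suffices to find a cheapest simple plan.

In a simple plan, each unit is either paired with another unit or divided into one or two items. In the latter case, call the multiset of the levels of these items the *type* of the unit. There are at most 14 types. Enumerate the number of unpaired units of each type. These numbers determine the number of pairs, so Formula (7) can be checked.

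For each valid choice, create the specified number of new nodes of each type. Join a unit to a new node at the least price of dividing it according to that type, if this is possible. Join two units at the price of their union at level 3. A minimum cost perfect matching gives the cheapest simple plan with the chosen numbers. There are polynomially many choices. ■

## 6 Hardness

The first result is the reduction of Andreev and Räcke [12], with padding.

**Theorem 5** Fix $\theta<1/3$ and $\varepsilon>0$. It is NP-hard to decide whether $OPT=0$ for minimum $k$-section on unweighted $(\theta,(1-3\theta)/2)$-expanders of minimum degree at least $s/3-n^\varepsilon$.

**Proof** Take an instance of the strongly NP-complete 3-Partition problem [23]. It consists of integers $a_1,\dots,a_{3k}\in(A/4,A/2)$ with sum $kA$. Choose a polynomially bounded integer $N\ge\max\{A^{1/\varepsilon},A/(1-3\theta)\}$. Take disjoint cliques of sizes $N+a_i$, so that $s=3N+A$.

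Two cliques have fewer than $s$ vertices in total, and four have more. Hence $OPT=0$ exactly when the integers can be divided into triples of sum $A$.

The minimum degree is at least $N\ge s/3-n^\varepsilon$. In a set of size at most $\theta s$, every vertex has at least a fraction $1-\theta s/N\ge(1-3\theta)/2$ of its edges leaving the set. ■

For signed graphs we use a theorem of Petrank [24]. There are constants $\Delta$ and $\eta_0>0$ with the following property. For 3-dimensional matching on $N$ elements, each in at most $\Delta$ triples, it is NP-hard to distinguish instances with a perfect matching from those where every matching misses at least $\eta_0N$ elements.

**Lemma 9** For some $\eta_1>0$, the following two cases are NP-hard to distinguish for a $K_4$-free graph $H$ on $3k$ vertices: $H$ has a partition into triangles, or every family of disjoint triangles misses at least $3\eta_1k$ vertices.

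**Proof** We use the gadget of Garey and Johnson [23]. For each triple $\{x_1,x_2,x_3\}$, add nine new vertices $a_i,b_i,c_i$ for $i=1,2,3$. Add the triangles $x_ia_ib_i$, $a_ib_ic_i$, and $c_1c_2c_3$. The resulting graph $H$ has no other triangles, no $K_4$, and at most $(1+3\Delta)N$ vertices. A perfect matching gives a partition into triangles.

Conversely, suppose that a family of disjoint triangles misses $u$ vertices. A gadget whose nine new vertices are all covered uses either none or all three of its elements, by divisibility. The gadgets that use all three form a matching. An element outside this matching is missed by the triangles, or is used by a gadget that has a missed new vertex. There are at most $3u$ such elements, which proves the gap. ■

**Theorem 6** There is a constant $\kappa>0$ with the following property. Fix integers $p\ge1$ and $0\le g\le p$. For unweighted signed graphs with $s=3p$ and all positive degrees equal to $p-1+2g$, it is NP-hard to distinguish between

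- $OPT\le gn$;
- every partition into at most $k$ clusters, of any sizes, costs at least $(\kappa p-g)n$.

Consequently:

(i) For $0<\gamma\le1/3$, every ratio below $\kappa/(6\gamma)-1$ is NP-hard on unweighted signed graphs of minimum positive degree at least $(1/3+\gamma)s$. These graphs are $(1/3,\gamma/4)$-expanders.

(ii) For every fixed $\theta<1/3$, every finite ratio is NP-hard on $(\theta,(1-3\theta)/4)$-expanders, even if the $k$ output clusters may have arbitrary sizes.

(iii) Under ETH, B$k$-CorCP on the expanders in (ii) has no finite ratio in time $2^{o(k)}\mathrm{poly}(n)$.

**Proof** First let $g=0$. Replace each vertex of the graph $H$ of Lemma 9 by a positive clique of size $p$. If two vertices of $H$ are nonadjacent, make all pairs between their cliques negative. Leave the remaining pairs absent. A partition of $H$ into triangles gives $OPT=0$.

Now suppose that the second case of Lemma 9 holds, and consider a partition into at most $k$ clusters. A vertex of $H$ is *settled* in a cluster if that cluster contains more than half of its clique. Each unsettled vertex accounts for at least $p^2/4$ cut positive edges.

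Among the vertices settled in each cluster, choose a maximal family of disjoint nonadjacent pairs. Each chosen pair accounts for at least $p^2/4$ negative disagreements. If $\mu$ is the total number of unsettled vertices and chosen pairs, the cost is at least $\mu p^2/4$.

The other vertices of $H$ number at least $3k-2\mu$. They form at most $k$ cliques of $H$, each of size at most 3. At least $k-2\mu$ of these cliques are triangles, and these triangles miss at most $6\mu$ vertices. Hence $6\mu\ge3\eta_1k$, and the cost is at least
$$\eta_1kp^2/8=\kappa pn,\qquad\kappa=\eta_1/24.$$

For $g>0$, arrange the positive cliques in a cycle. Put a $g$-regular positive bipartite graph between consecutive cliques, replacing any previous labels on its edges. This changes $gn$ pairs. Each change adds at most one disagreement and removes at most one, which proves the main claim.

For (i), take $g=1$ and $p=\lfloor1/(3\gamma)\rfloor\ge1/(6\gamma)$. The positive degree is $p+1\ge(1/3+\gamma)s$. The expansion bound was shown in the proof of Theorem 3.

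For (ii), take $g=0$. Every vertex has volume at most $4p$. In a set of size at most $\theta s$, it has at least $(1-3\theta)p$ positive edges leaving the set.

For (iii), apply the construction with $g=0$ to an arbitrary graph $H$ on $3k$ vertices. Then $OPT=0$ exactly when $H$ has a partition into triangles. Under ETH, this cannot be decided in time $2^{o(k)}$ [25]. ■

The instances with $g=0$ have $d(V)\le4pn$. Thus, unless P = NP, no polynomial time algorithm guarantees a finite multiple of $OPT$ plus $(\kappa/5)\Lambda_{1/3}(\varphi)$. The additive term in Theorem 2 is therefore necessary up to a constant factor.

## 7 Discussion and Conclusion

Exactly balanced correlation clustering can be approximated for every number of clusters once sets of up to one third of the cluster size expand. Unless P = NP, no smaller fraction suffices. The minimum-degree threshold for unweighted minimum $k$-section lies at the same place, up to an additive $n^\varepsilon$.

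The constants in our ratios are large and have not been optimized. On the class studied by Ji et al. [9], our guarantee gives exact balance but does not improve their constant 24. The following questions remain open.

- On $(1/3,\varphi)$-expanders, the ratio lies between $\Omega(1/\varphi)$ and $O(\min\{1/\varphi^2,\sqrt{\log s}/\varphi\})$. We have closed this gap only for dominant graphs.
- The best constant in Theorem 4 is unknown, as is the approximability at minimum degree $s/3-n^{o(1)}$.
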